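# A Short Proof of Sharp Minimax Estimation of the Variance of Brownian Motion under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Brownian motion with unknown variance $\sigma^2>0$ is sampled at the points $i/n$ under independent Gaussian white noise of unknown variance $\tau^2>0$. Cai, Munk and Schmidt-Hieber (2010) showed that an explicit spectral estimator of $\sigma^2$ is asymptotically normal and attains the minimax constant $8\tau\sigma^3$. We give a short, self-contained proof for the same estimator. It rests on one identity, which shows that the estimated weights agree with the oracle weights up to a random factor whose law is free of $\sigma$ and $\tau$. The risk expansion then holds uniformly over all $\sigma,\tau>0$ when its remainder is divided by $(\sigma^2+\tau^2)^2$. For the spectral cut-offs $n^{1/2\pm b}$, the admissible range grows from $0<b<1/20$ to $0<b<1/4$, and the uniform bias bound fails for $1/4\le b<1/2$.

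*Key words and phrases:* Brownian Motion, Estimated Weights, Microstructure Noise, Minimax Constant, Oracle Estimator, Spectral Estimators, van Trees Inequality.

## 1. Introduction

Consider the data

$$Y_{i,n}=\sigma W_{i/n}+\tau\xi_{i,n},\qquad i=1,\dots,n, \tag{1.1}$$

where $W$ is a standard Brownian motion, the $\xi_{i,n}$ are i.i.d. $\mathcal N(0,1)$ and independent of $W$, and both $\sigma,\tau>0$ are unknown. This is the benchmark model for prices observed under microstructure noise. Its efficiency bounds are $2\tau^4n^{-1}$ for $\tau^2$ and $8\tau\sigma^3n^{-1/2}$ for $\sigma^2$, see Stein (1987), Gloter and Jacod (2001a, 2001b) and Aït-Sahalia, Mykland and Zhang (2005).

Cai, Munk and Schmidt-Hieber (2010), henceforth CMS, constructed a closed-form estimator of $\sigma^2$ that attains this bound. They estimate both parameters from the two ends of the spectrum and insert the estimates into the optimal weights for the middle part. Their main result, Theorem 3, gives the limit law of this estimator. It also gives the bias and variance uniformly over the unbounded set $\sigma,\tau>\epsilon$, with remainders weighted by powers of $\sigma\tau$. Their Theorem 4 adds the matching lower bound. Most of the work goes into controlling the random weights and is done in a supplement.

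The purpose of this paper is to remove that work. The observation behind the proof is identity (2.11). Each variance that enters the weights is a sum of three positive terms. Up to a small remainder, its estimate is the same sum with each term multiplied by an average of $\chi_1^2$ variables. These three averages are the same at all frequencies, and their law does not involve $\sigma$ or $\tau$. Hence a single random variable $\kappa\to1$ controls every weight at every parameter value, and the estimator is compared with its oracle by three one-line bounds. We recover Theorems 1–4 of CMS in full and use none of their lemmas.

The closest later work that we know is Sabel and Schmidt-Hieber (2014, Theorem 1). They prove efficiency in mean square for a related estimator in much more general Gaussian models. They require a known noise covariance and $\sigma$ in a compact set, and their proof uses a truncated preliminary estimator and an exponential inequality. It also compares information sums through the ratio of two values of $\sigma^2$, which is a one-parameter precursor of (2.12). Reiß (2010) obtains efficient spectral estimators for time-varying volatility. Da and Xiu (2021) develop quasi-likelihood inference that is uniform in the size of the noise.

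Several ingredients are borrowed. The estimators, the sample splitting and the comparison with an oracle are due to CMS. The principle that small relative errors in the weights hardly affect a weighted mean goes back at least to Tukey (1948). The limiting integral in Lemma A.2 appears in Reiß (2010, Remark 4.2). For the lower bounds we use the inequality of van Trees (1968) in the standard way, see Gill and Levit (1995) and Gassiat and Stoltz (2024), and we claim no novelty there.

Section 2 contains the theorems, numbered as in CMS, and their proofs. Section 3 comments on computation. Section 4 compares the two proofs and shows that our condition on the upper cut-off is necessary. Four elementary lemmas are proved in the appendices.

*Notation:* We write $a_n\ll b_n$ for $a_n/b_n\to0$, $\|X\|_q=(\mathrm E|X|^q)^{1/q}$ and

$$s:=\sigma^2+\tau^2 .$$

All $O$ and $o$ terms are uniform over $\sigma,\tau>0$, unless the parameters are said to be fixed. The symbol $\inf_T$ denotes the infimum over all estimators. For $\sigma,\tau>\epsilon$ we have

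$$(\sigma\tau)^{-2}\le2\epsilon^{-2}s^{-1},\qquad(\sigma\tau)^{-8}\le\epsilon^{-8}(\sigma\tau)^{-4}\le4\epsilon^{-12}s^{-2}. \tag{1.2}$$

Thus our remainder bounds, weighted by powers of $s$, imply those of CMS.

## 2. Estimators and Sharp Minimax Bounds

Set

$$\varphi_j:=\frac{(2j-1)\pi}{2n+1},\qquad x_j:=4n\sin^2\frac{\varphi_j}2,\qquad Z_j:=\frac2{\sqrt{2n+1}}\sum_{i=1}^n\sin(i\varphi_j)\,Y_{i,n}.$$

The $x_j$ are the reciprocals of the eigenvalues $\lambda_j$ of CMS. By Lemma B.1 they increase with $j$ and satisfy

$$\frac{j^2}{4n}\le x_j\le\frac{\pi^2j^2}{n}. \tag{2.1}$$

By the same lemma the map $Y\mapsto Z$ is orthogonal, and the $Z_j$ are independent $\mathcal N(0,\sigma^2/x_j+\tau^2)$. Consequently

$$x_jZ_j^2=v_jU_j,\qquad v_j:=\sigma^2+\tau^2x_j,\qquad U_1,\dots,U_n\ \text{i.i.d. }\chi_1^2. \tag{2.2}$$

We will twice use the following consequence of the triangle inequality for $\|\cdot\|_2$ and for $\mathrm{Var}^{1/2}$. If $\mathrm EX_n'=0$, $\|X_n'\|_2=O(s)$ and $\|X_n-X_n'\|_2=o(s)$, then

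$$\mathrm EX_n=o(s),\qquad\mathrm{Var}\,X_n=\mathrm{Var}\,X_n'+o(s^2),\qquad\mathrm EX_n^2=\mathrm{Var}\,X_n'+o(s^2). \tag{2.3}$$

### 2.1. Estimation of $\tau^2$

Let $n^{1/2}\ll m\ll n$. The estimator of CMS is $\hat\tau^2:=(n-m)^{-1}\sum_{j>m}Z_j^2$. By (2.2),

$$\hat\tau^2=\tau^2G+\sigma^2H,\qquad G:=\frac1{n-m}\sum_{j>m}U_j,\qquad H:=\frac1{n-m}\sum_{j>m}\frac{U_j}{x_j}. \tag{2.4}$$

A $\chi^2_N$ variable has fourth central moment $12N(N+4)$, and $\sum_{j>m}x_j^{-1}\le4n/m$ by (2.1). Hence, for every fixed $q\ge1$,

$$\|G-1\|_4=O(n^{-1/2}),\qquad\|H\|_q=O(1/m),\qquad\|x_mH\|_q=O(m/n). \tag{2.5}$$

**Theorem 1.** *In model (1.1), let $n^{1/2}\ll m\ll n$. Then*

*(i)* $\sup_{\sigma,\tau>0}\sigma^{-2}|\mathrm E\hat\tau^2-\tau^2|=o(n^{-1/2})$;

*(ii)* $n^{1/2}(\hat\tau^2-\tau^2)\xrightarrow{L}\mathcal N(0,2\tau^4)$ *for fixed $\sigma,\tau>0$;*

*(iii)* $\sup_{\sigma,\tau>0}s^{-2}|n\,\mathrm{Var}(\hat\tau^2)-2\tau^4|\to0$*, and the same holds with* MSE *in place of* Var.

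*Proof.* We have $\hat\tau^2-\tau^2=\tau^2(G-1)+\sigma^2H$. The first term is a centered mean of i.i.d. variables and has variance $2\tau^4/(n-m)$. The second has $L^2$-norm $\sigma^2o(n^{-1/2})$. This gives (i). Part (ii) follows from the central limit theorem and (iii) from (2.3). □

**Theorem 2.** *In model (1.1), let $0<\epsilon<c<\infty$.*

*(i) For every fixed $\sigma\ge0$,*
$$\liminf_{n}\ \inf_T\ \sup_{\tau>\epsilon}\ \frac{n\,\mathrm E(T-\tau^2)^2}{2\tau^4}\ge1 .$$

*(ii)*
$$\lim_{n}\ \inf_T\ \sup_{\sigma,\tau>\epsilon}\ (\sigma\tau)^{-4}\big(n\,\mathrm E(T-\tau^2)^2-2\tau^4\big)=0 .$$

*(iii)*
$$\lim_{n}\ \inf_T\ \sup_{\sigma,\tau>\epsilon,\ \sigma<c}\ \frac{n\,\mathrm E(T-\tau^2)^2}{2\tau^4}=1 .$$

*Proof.* Fix an admissible $\sigma$. The Fisher information for $\theta=\tau^2$ is $\frac12\sum_j(\theta+\sigma^2/x_j)^{-2}\le n/(2\theta^2)$. Apply Lemma B.2 on an interval in $(\epsilon^2,\infty)$ with $r_n=n$ and $V(\theta)=2\theta^2$. The choices $w=1/V$ and $w=(\sigma\tau)^{-4}$ give all three lower bounds.

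For the upper bounds take $T=\hat\tau^2$ and use Theorem 1(iii). In (ii) apply (1.2). In (iii) note that $s/\tau^2\le1+c^2/\epsilon^2$. □

### 2.2. Estimation of $\sigma^2$

Let $k$ and $m$ be integer sequences with

$$k\to\infty,\qquad k\ll n^{1/2}\ll m\ll n. \tag{2.6}$$

From now on, sums without a stated range run over $k<i\le m$. Each variable $x_i(Z_i^2-\tau^2)$ has mean $\sigma^2$ and variance $2v_i^2$. The oracle weights them by their inverse variances:

$$\tilde\sigma^2:=\sum p_i\,x_i(Z_i^2-\tau^2),\qquad p_i:=\frac{v_i^{-2}}{A},\qquad A:=\sum v_i^{-2}.$$

Since $\sum p_i=1$, we have

$$\tilde\sigma^2-\sigma^2=\sum p_iv_i(U_i-1),\qquad\sum p_i^2v_i^2=\frac1A . \tag{2.7}$$

So the oracle is unbiased, and by Lemma A.2

$$n^{1/2}\,\mathrm{Var}(\tilde\sigma^2)=2n^{1/2}/A=8\tau\sigma^3+o(s^2)=O(s^2). \tag{2.8}$$

CMS replace $v_i$ by

$$\hat v_i:=\bar\sigma^2+\hat\tau^2x_i,\qquad\text{where}\quad\bar\sigma^2:=\frac1k\sum_{j\le k}x_j(Z_j^2-\hat\tau^2). \tag{2.9}$$

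In our notation, their estimator (their equation (2.14)) is

$$\hat\sigma^2:=\sum\hat p_i\,x_i(Z_i^2-\hat\tau^2),\qquad\hat p_i:=\frac{\hat v_i^{-2}}{\sum_{k<j\le m}\hat v_j^{-2}}. \tag{2.10}$$

**Theorem 3.** *In model (1.1), assume (2.6) and $m\ll n^{3/4}$. This covers $k=[n^{1/2-b}]$ and $m=[n^{1/2+b}]$ for every $0<b<1/4$. Then*

*(i)* $\sup_{\sigma,\tau>0}s^{-1}|\mathrm E\hat\sigma^2-\sigma^2|=o(n^{-1/4})$;

*(ii)* $\sup_{\sigma,\tau>0}s^{-2}|\mathrm{Var}(\hat\sigma^2)-8\tau\sigma^3n^{-1/2}|=o(n^{-1/2})$*, and the same holds with* MSE *in place of* Var;

*(iii)* $n^{1/4}(\hat\sigma^2-\sigma^2)\xrightarrow{L}\mathcal N(0,8\tau\sigma^3)$ *for fixed $\sigma,\tau>0$.*

By (1.2), this contains Theorem 3 of CMS. There $b<1/20$, the suprema are over $\sigma,\tau>\epsilon$, and the factors in (i) and (ii) are $(\sigma\tau)^{-2}$ and $(\sigma\tau)^{-8}$.

*Proof. Step 1: the weights.* Put

$$\bar x:=\frac1k\sum_{j\le k}x_j,\qquad P:=\frac1k\sum_{j\le k}U_j,\qquad Q:=\frac1{k\bar x}\sum_{j\le k}x_jU_j .$$

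Then $\bar\sigma^2=\sigma^2P+\tau^2\bar xQ-\bar x\hat\tau^2$. Inserting this and (2.4) into (2.9), we can write $v_i$ and $\hat v_i$ in parallel:

$$\begin{aligned}v_i&=\sigma^2+\tau^2\bar x+\tau^2(x_i-\bar x),\\ \hat v_i&=\sigma^2P+\tau^2\bar x\,Q+\tau^2(x_i-\bar x)\,G+\sigma^2(x_i-\bar x)H.\end{aligned} \tag{2.11}$$

For $k<i\le m$ we have $0<x_i-\bar x\le x_m$. So all terms are almost surely positive, and

$$\min(P,Q,G)\le\hat v_i/v_i\le\max(P,Q,G)+x_mH .$$

The ratio $\hat p_i/p_i$ equals $(v_i/\hat v_i)^2$ divided by the weighted mean $\sum_{k<j\le m}p_j(v_j/\hat v_j)^2$. Therefore

$$\frac1\kappa\le\frac{\hat p_i}{p_i}\le\kappa,\qquad\kappa:=\left(\frac{\max(P,Q,G)+x_mH}{\min(P,Q,G)}\right)^2. \tag{2.12}$$

The law of $\kappa$ does not depend on $(\sigma,\tau)$.

Each of $P,Q,G$ is a weighted mean of the $U_j$ whose largest weight tends to zero. For $Q$, this weight is $x_k/(k\bar x)\le12\pi^2/k$ by (2.1). Lemma A.1 and (2.5) now show that $\kappa\to1$ in probability. With the Cauchy–Schwarz inequality they also give $\limsup_n\|\kappa\|_8<\infty$. By uniform integrability,

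$$\|\kappa-1\|_4\to0. \tag{2.13}$$

*Step 2: the distance to the oracle.* By (2.2) and (2.4),

$$x_i(Z_i^2-\hat\tau^2)-\sigma^2=v_i(U_i-1)-\tau^2x_i(G-1)-\sigma^2x_iH .$$

Averaging with the weights $\hat p_i$ and subtracting (2.7) gives $\hat\sigma^2-\tilde\sigma^2=R_1-R_2-R_3$, where

$$R_1:=\sum(\hat p_i-p_i)v_i(U_i-1),\quad R_2:=(G-1)\sum\hat p_i\tau^2x_i,\quad R_3:=\sigma^2H\sum\hat p_ix_i. \tag{2.14}$$

The weights $\hat p_i$ are independent of $U_{k+1},\dots,U_m$, and $|\hat p_i-p_i|\le(\kappa-1)p_i$ by (2.12). Hence

$$\|R_1\|_2^2=2\,\mathrm E\sum(\hat p_i-p_i)^2v_i^2\le2\|\kappa-1\|_2^2/A=o(1/A).$$

By Cauchy–Schwarz and (2.7), $\sum\hat p_i\tau^2x_i\le\kappa\sum p_iv_i\le\kappa(m/A)^{1/2}$. Hence

$$\|R_2\|_2^2\le\|\kappa\|_4^2\,\|G-1\|_4^2\;m/A=O(m/n)/A=o(1/A).$$

Finally, $\sum\hat p_ix_i\le x_m$ and $m\ll n^{3/4}$ give

$$\|R_3\|_2\le\sigma^2\|x_mH\|_2=\sigma^2O(m/n)=\sigma^2o(n^{-1/4}).$$

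Since $1/A=O(s^2n^{-1/2})$ by (2.8), we conclude that

$$n^{1/4}\|\hat\sigma^2-\tilde\sigma^2\|_2=o(s). \tag{2.15}$$

*Step 3: conclusion.* By (2.8) and (2.15), we may apply (2.3) to $X_n=n^{1/4}(\hat\sigma^2-\sigma^2)$ and $X_n'=n^{1/4}(\tilde\sigma^2-\sigma^2)$. This proves (i) and (ii).

For (iii), fix $\sigma,\tau$ and write (2.7) as $A^{1/2}(\tilde\sigma^2-\sigma^2)=\sum p_i^{1/2}(U_i-1)$. Here $\sum p_i=1$ and $\sum p_i^2\le\max_ip_i\le1/(\sigma^4A)\to0$. By Lyapunov's central limit theorem with fourth moments, the sum converges in law to $\mathcal N(0,2)$. Now (2.8) and (2.15) give (iii). □

**Theorem 4.** *In model (1.1), let $0<\epsilon<c<\infty$.*

*(i) We have*
$$\liminf_{n}\ \inf_T\ \sup_{\sigma,\tau>\epsilon}\ \frac{n^{1/2}\,\mathrm E(T-\sigma^2)^2}{8\tau\sigma^3}\ge1 .$$
*If the supremum is restricted to $\epsilon<\sigma,\tau\le c$, the limit exists and equals $1$.*

*(ii) For every $a\ge4$, in particular for the exponent $a=8$ of CMS,*
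$$\lim_{n}\ \inf_T\ \sup_{\sigma,\tau>\epsilon}\ (\sigma\tau)^{-a}\big(n^{1/2}\,\mathrm E(T-\sigma^2)^2-8\tau\sigma^3\big)=0 .$$

*Proof.* Take $k,m$ as in Theorem 3. For fixed $\sigma,\tau$, the Fisher information for $\theta=\sigma^2$ satisfies, by (2.1) and (2.8),

$$\frac12\sum_{j=1}^nv_j^{-2}\le\frac12\Big(\frac k{\sigma^4}+A+\frac{16n^2}{3\tau^4m^3}\Big)=\frac{n^{1/2}}{8\tau\sigma^3}(1+o(1)).$$

Fix $\tau\in(\epsilon,c)$. Apply Lemma B.2 on an interval in $(\epsilon^2,c^2)$ with $r_n=n^{1/2}$ and $V(\theta)=8\tau\theta^{3/2}$. The choices $w=1/V$ and $w=(\sigma\tau)^{-a}$ give the lower bounds.

For the upper bounds take $T=\hat\sigma^2$ and use Theorem 3(ii). In (i), $s^2/(\tau\sigma^3)$ is bounded on $(\epsilon,c]^2$. In (ii), $s^2(\sigma\tau)^{-a}$ is bounded on $(\epsilon,\infty)^2$ by (1.2). □

## 3. Computational Aspects

We have not altered the estimator. As CMS point out, it needs one fast sine transform and $O(n)$ further operations, so $O(n\log n)$ in total.

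Identity (2.11) adds one practical fact. Although $\bar\sigma^2$ can be negative, every $\hat v_i$ with $k<i\le m$ is almost surely positive. The preliminary estimator therefore needs no truncation.

## 4. Discussion: The Range of the Cut-offs

CMS bound the expected inverse of $\sum\hat v_i^{-2}$ and a remainder involving $\hat v_i^{-4}$ in two separate lemmas (A.2 and A.3 of their supplement). The second bound loses the factor $(x_m/x_{k+1})^2$, of order $n^{8b}$, which is the main source of the restriction $b<1/20$. Inequality (2.12) replaces both lemmas and loses no power of $n$.

They also obtain the uniform expansion of $1/A$ from a closed-form trigonometric integral and explicit error estimates (their Lemmas A.1 and B.2). Here it follows from homogeneity and Dini's theorem.

Our proof uses $m\ll n^{3/4}$ only for the term $R_3$. This condition cannot be weakened, even for the bias bound in its original form.

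**Proposition 1.** *Assume (2.6) and let $\epsilon>0$. Then*
$$\sup_{\sigma,\tau>\epsilon}(\sigma\tau)^{-2}|\mathrm E\hat\sigma^2-\sigma^2|=o(n^{-1/4})$$
*holds if and only if $m\ll n^{3/4}$.*

*Proof.* Sufficiency follows from Theorem 3(i) and (1.2). For necessity, note that (2.12)–(2.14) require only (2.6). They give

$$\mathrm ER_1=0,\qquad|R_2|\le\tau^2x_m|G-1|,\qquad R_3\ge\sigma^2\,\frac H\kappa\sum p_ix_i .$$

Fix $n$ and $\tau=2\epsilon$, and let $\sigma\to\infty$. Then $p_i\to1/(m-k)$, so $\sum p_ix_i$ tends to a limit that is at least $m^{-1}\sum_{j\le m}x_j\ge m^2/(12n)$. Thus

$$\liminf_{\sigma\to\infty}\ \sigma^{-2}|\mathrm E\hat\sigma^2-\sigma^2|\ \ge\ \frac{m^2}{12n}\,\mathrm E\frac H\kappa\ \ge\ \frac{m^2}{12n}\cdot\frac{(\mathrm EH)^2}{\|H\|_2\|\kappa\|_2},$$

where the last step uses Cauchy–Schwarz twice. For $2m\le n$, the terms $m<j\le2m$ in (2.4) show that $\mathrm EH\ge1/(4\pi^2m)$. By (2.5) and (2.13), the right side is therefore at least a positive constant times $m/n$ for large $n$. It can be $o(n^{-1/4})$ only if $m\ll n^{3/4}$. □

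Theorem 3(ii) measures the remainder against $s^2$. The ratio of the risk to $8\tau\sigma^3n^{-1/2}$ thus tends to one uniformly whenever $\sigma/\tau$ stays in a compact subset of $(0,\infty)$. We make no claim about this ratio when $\sigma/\tau$ tends to $0$ or $\infty$.

## Appendix A. Two Lemmas for the Risk of $\hat\sigma^2$

**Lemma A.1.** *Let $S_n=\sum_ja_{j}U_j$, where the $U_j$ are i.i.d. $\chi_1^2$ and the deterministic weights $a_j=a_{j,n}\ge0$ satisfy $\sum_ja_j=1$ and $\max_ja_j\to0$. Then $S_n\to1$ in probability, and $\limsup_n(\|S_n\|_q+\|1/S_n\|_q)<\infty$ for every $q\ge1$.*

*Proof.* We have $\mathrm ES_n=1$, $\mathrm{Var}\,S_n\le2\max_ja_j$ and $\|S_n\|_q\le\|U_1\|_q$. The inequality of arithmetic and geometric means gives $S_n\ge\prod_jU_j^{a_j}$. Once $4q\max_ja_j\le1$, Jensen's inequality yields

$$\mathrm ES_n^{-q}\le\prod_j\mathrm EU_j^{-qa_j}\le\prod_j\big(\mathrm EU_1^{-1/4}\big)^{4qa_j}=\big(\mathrm EU_1^{-1/4}\big)^{4q}<\infty.\qquad□$$

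**Lemma A.2.** *Under (2.6),* $\ \sup_{\sigma,\tau>0}s^{-2}\,|n^{1/2}/A-4\tau\sigma^3|\to0$.

*Proof.* The quantities $1/A$, $\tau\sigma^3$ and $s^2$ are homogeneous of degree four in $(\sigma,\tau)$, so we may assume $s=1$. Put

$$J(\alpha,\beta):=\int_\alpha^\beta\frac{du}{(\sigma^2+\pi^2\tau^2u^2)^2}.$$

Since $k\to\infty$ and $m/n\to0$, we have $x_i=(1+o(1))\pi^2u^2$ uniformly in $k<i\le m$ and $i-1\le un^{1/2}\le i$. Therefore

$$An^{-1/2}=(1+o(1))J_n,\qquad J_n:=J(kn^{-1/2},mn^{-1/2}).$$

For each $L>1$ and all large $n$,

$$4\tau\sigma^3=\frac1{J(0,\infty)}\le\frac1{J_n}\le\frac1{J(1/L,L)}.$$

The right side is continuous on the compact arc $\{\sigma,\tau\ge0,\ s=1\}$. As $L\to\infty$ it decreases to the continuous function $4\tau\sigma^3$. This includes the two endpoints, where $J(0,\infty)=\infty$. By Dini's theorem the convergence is uniform, so $1/J_n\to4\tau\sigma^3$ uniformly. □

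## Appendix B. Diagonalization and the van Trees Bound

Both lemmas are standard, and we include their proofs for completeness.

**Lemma B.1.** *The vectors $2(2n+1)^{-1/2}(\sin(i\varphi_j))_{i\le n}$, $j=1,\dots,n$, are orthonormal eigenvectors of $K:=\mathrm{Cov}\big((W_{i/n})_{i\le n}\big)$ with eigenvalues $1/x_j$. The $x_j$ increase strictly and satisfy (2.1).*

*Proof.* By independence of the increments, $u^tK^{-1}u=n\sum_{i=1}^n(u_i-u_{i-1})^2$ with $u_0=0$. Hence $(K^{-1}u)_i=n(2u_i-u_{i-1}-u_{i+1})$ under the conventions $u_0=0$ and $u_{n+1}=u_n$.

The sequence $u_i=\sin(i\varphi_j)$ meets both conventions, because $(2n+1)\varphi_j$ is an odd multiple of $\pi$. It is thus an eigenvector of $K^{-1}$ with eigenvalue $n(2-2\cos\varphi_j)=x_j$. Since $0<\varphi_1<\dots<\varphi_n<\pi$, these eigenvalues increase strictly, so the eigenvectors are orthogonal. The identity $\sum_{i=-n}^n\cos(2i\varphi_j)=0$ gives $\sum_{i=1}^nu_i^2=(2n+1)/4$. Finally, (2.1) follows from

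$$\frac j{4n}\le\frac{\varphi_j}\pi\le\sin\frac{\varphi_j}2\le\frac{\varphi_j}2\le\frac{\pi j}{2n}.\qquad□$$

**Lemma B.2.** *Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,a_j\theta+c_j)$, with known $a_j>0$ and $c_j\ge0$ that may depend on $n$. Denote the Fisher information by $I_n(\theta)=\frac12\sum_ja_j^2(a_j\theta+c_j)^{-2}$. Let $0<\theta_0<\theta_1$, and let $V$ and $w$ be positive and continuous on $[\theta_0,\theta_1]$. If $r_n\to\infty$ and $\limsup_nI_n(\theta_0)/r_n\le1/V(\theta_0)$, then*

$$\liminf_n\ \inf_T\ \sup_{\theta_0\le\theta\le\theta_1}w(\theta)\big(r_n\mathrm E_\theta(T-\theta)^2-V(\theta)\big)\ge0 .$$

*Proof.* Fix $0<h\le\theta_1-\theta_0$. On $\Theta:=[\theta_0,\theta_0+h]$ take the density $\rho(\theta):=(2/h)\sin^2(\pi(\theta-\theta_0)/h)$. It vanishes at both endpoints and satisfies $\int\rho'^2/\rho=4\pi^2/h^2$. Projecting $T$ onto $\Theta$ does not increase its risk on $\Theta$, so we may assume that $T$ is bounded.

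Let $f_\theta$ be the density of the data and put $g(\theta,z):=\rho(\theta)f_\theta(z)$. Integration by parts in $\theta$ gives $\iint(T-\theta)\,\partial_\theta g=\iint g=1$. The score has mean zero and $I_n$ is decreasing, so

$$\iint\frac{(\partial_\theta g)^2}{g}=\int I_n\,\rho+\frac{4\pi^2}{h^2}\le I_n(\theta_0)+\frac{4\pi^2}{h^2}.$$

By Cauchy–Schwarz, the $\rho$-average of the risk is at least $(I_n(\theta_0)+4\pi^2/h^2)^{-1}$. Hence so is the risk at some point of $\Theta$. The limit inferior in the lemma is therefore at least $\min_{\theta\in\Theta}w(\theta)(V(\theta_0)-V(\theta))$, which tends to $0$ as $h\to0$. □
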